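# A DELAYED AVERAGED ITERATION WITH SHARP CONVERGENCE RATE IN EVERY NORMED SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the iteration that averages the current iterate with the image of a delayed iterate under a map $T$. For contractions, it is known to converge linearly with delay-independent parameters. We treat maps that are only nonexpansive, on a set of diameter $D$ in any normed space. For all averaging weights and every order-preserving delay sequence, bounded or not, we determine the worst-case fixed-point residual within a factor 2.2. It is at most $D/\sqrt{\pi v_t}$, where $v_t$ follows from a scalar recursion. The constant is optimal, and zero delay gives the Baillon–Bruck bound. Under such delays, the residual vanishes for all nonexpansive maps if and only if it vanishes for one rotation of the plane. For bounded delays in arbitrary order we prove an $O(1/\sqrt t)$ rate, and show that reordering can make nonlinear maps exponentially slower than linear ones. For sampled maps, even adaptively chosen delays of order $t^{2/3}$ preserve the known delay-free rate.

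***Index Terms***— Asynchronous iterations, nonexpansive maps, Krasnosel'skii–Mann iteration, time-varying delays.

## 1. INTRODUCTION

Many large computations search for a fixed point of a map $T$. When a server sends the evaluations of $T$ to other machines, each result refers to an iterate that has since been replaced. Feyzmahdavian, Aytekin and Johansson [1] proposed to handle this by averaging with the whole delayed step:

$$x(t+1)=(1-\theta_t)\,x(t)+\theta_t\,T\big(x(t-\tau(t))\big).\tag{1}$$

In their work, $T$ is a sampled gradient step for a strongly convex function. They proved linear convergence, up to a residual error, with parameters that ignore the delays. The same update is used in asynchronous federated learning [2].

Their analysis needs a strict contraction. Many maps of interest are only nonexpansive, often in a non-Euclidean norm. Examples are gradient steps without strong convexity, Peaceman–Rachford operators, and undiscounted Bellman and Shapley operators. We ask for which delays (1) still converges, and how fast.

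Without delays, (1) is the Krasnosel'skii–Mann iteration. Ishikawa [3] showed that its residual vanishes in any normed space. Baillon and Bruck [4] found the rate for constant weights, and Cominetti, Soto and Vaisman [5] proved the conjectured general bound

$$\|x(t)-T(x(t))\|\le\frac{D}{\sqrt{\pi\sum_{k<t}\theta_k(1-\theta_k)}}.\tag{2}$$

Its constant is optimal [6]. For general Mann schemes, which include (1), the worst case is the value of a nested sequence of optimal transport problems [7]. That description is exact, but it gives no explicit rate under delays.

With delays, convergence is known for the maximum norm on $\mathbb R^n$, without a general rate [8]. In Hilbert spaces there are results with delay-dependent step sizes [9, 10]. Delay-independent step sizes are available for averaged operators [11] and stochastic gradients [12] in the Euclidean norm. We know of no counterpart of (2).

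This paper provides one. If results are used in the order in which they were requested, then (2) holds with the same constant once the sum is replaced by an explicit variance $v_t$. A matching lower bound holds for each individual delay sequence, so $v_t\to\infty$ is necessary and sufficient for convergence. We also cover delays in arbitrary order and sampled maps. The idea of comparing two random walks comes from [5]. Our main step is to cut the walks at their common nodes, which turns the difference of their depths into a symmetric martingale.

Section 2 introduces $v_t$ through linear maps. Section 3 states the main results, Section 4 treats sampled maps, and Section 5 concludes. The main proofs are in the appendix.

### 1.1. Notation and preliminaries

A map is nonexpansive if $\|T(x)-T(y)\|\le\|x-y\|$ for all $x,y$. We assume $\theta_t\in[0,1]$ and $\tau(t)\in\{0,\dots,t\}$, and write

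$$\sigma(t)=t-\tau(t).$$

We say that iteration $t$ *reads* $\sigma(t)$. The delays are *ordered* if $\sigma$ is nondecreasing, that is, if $\tau(t+1)\le\tau(t)+1$. This covers constant delays, first-in first-out queues, periodically refreshed copies, and servers that drop results older than one already used.

## 2. CONVERGENCE RATE OF DELAYED LINEAR ITERATIONS

We associate with (1) a random walk on the nodes $0,1,2,\dots$. From node $k+1$, it *steps* to $k$ with probability $1-\theta_k$ and *jumps* to $\sigma(k)$ with probability $\theta_k$. It stops at $0$. Let $N_t$ be the number of jumps of the walk started at $t$. If $T$ is affine, then $x(t)=\mathbb E\,T^{N_t}(x(0))$.

The polynomials $p_t(z)=\mathbb E z^{N_t}$ satisfy

$$p_0=1,\qquad p_{t+1}(z)=(1-\theta_t)p_t(z)+\theta_t\,z\,p_{\sigma(t)}(z).$$

For a contraction with factor $c$ and fixed point $x^*$, induction gives $\|x(t)-x^*\|\le p_t(c)\|x(0)-x^*\|$. Estimates of this type underlie [1], and they give no decay at $c=1$. There, the relevant quantity is the variance $v_t$ of $N_t$. With $m_t=\mathbb EN_t$ and $m_0=v_0=0$,

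$$\begin{aligned}m_{t+1}&=(1-\theta_t)m_t+\theta_t(1+m_{\sigma(t)}),\\ v_{t+1}&=(1-\theta_t)v_t+\theta_tv_{\sigma(t)}+\theta_t(1-\theta_t)(1+m_{\sigma(t)}-m_t)^2.\end{aligned}\tag{3}$$

A server can therefore track $v_t$ by attaching two numbers to each iterate.

**Proposition 1** *If the delays are ordered, then for each $t$ there are $q_1,\dots,q_d\in(0,1]$ such that*

$$p_t(z)=\prod_j(1-q_j+q_jz),\qquad v_t=\sum_jq_j(1-q_j).$$

*Proof:* Fix $z\ne0$ with argument $\omega\in(0,\pi)$. We show by induction that the numbers $p_t(z)$ are nonzero and have real arguments $A_t$ with $A_0=0$ and $A_t\le A_{t+1}\le A_{\sigma(t)}+\omega$. For $t\ge1$, the hypothesis and the ordering give

$$A_t\le A_{\sigma(t-1)}+\omega\le A_{\sigma(t)}+\omega\le A_t+\omega .$$

Hence the argument of $zp_{\sigma(t)}(z)$ exceeds that of $p_t(z)$ by an amount in $[0,\omega]$. This also holds for $t=0$. Every convex combination of these two numbers is nonzero and has an argument between theirs, which completes the induction. So all roots of $p_t$ are real. The factorization follows because $p_t$ has nonnegative coefficients and $p_t(1)=1$. ∎

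The real-rootedness is also a weighted case of the Chudnovsky–Seymour theorem [13], applied to the intersection graph of the intervals $[\sigma(k),k]$. It shows that, on linear maps, ordered delays amount to an undelayed iteration with other weights. These weights can be very poor.

**Example 1** *Let $\theta_t=\theta\in(0,1)$. For a constant delay $\tau(t)=\min\{t,\tau\}$, the variable $N_t$ counts renewals whose spacing is $\tau$ plus a geometric variable. The renewal variance formula gives*

$$v_t\sim\frac{\theta(1-\theta)}{(1+\theta\tau)^3}\,t .$$

*For the sawtooth delay $\tau(t)=t \bmod B$ with $B=\tau+1$, each full period independently contributes one jump with probability $1-(1-\theta)^B$. Hence*

$$v_t\le\frac tB(1-\theta)^B\big(1-(1-\theta)^B\big)+\frac14.\tag{4}$$

*The sawtooth delays never exceed the constant ones. Yet for $\theta=1/2$ and $\tau=30$, they make $v_t$ grow about four million times more slowly.*

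## 3. DELAYED ITERATIONS OF NONEXPANSIVE MAPS

Nonlinear maps admit no such factorization, but the same variance governs them. We use two assumptions:

- **A1)** $C$ is a convex set of diameter $D\in(0,\infty)$ in a normed space, $T:C\to C$ is nonexpansive, and $x(0)\in C$.
- **A2)** The delays are ordered.

If $T$ is defined on the whole space and has a fixed point $x^*$, then A1 holds for a ball around $x^*$, with $D=2\|x(0)-x^*\|$. For given weights and delays, let $R(t)\le1$ be the supremum of $\|x(t)-T(x(t))\|/D$ over all instances of A1.

**Theorem 2** *Under A2, for all weights and all $t$,*

$$\frac1{\sqrt{1+12v_t}}\le R(t)\le\frac1{\sqrt{\pi v_t}}.\tag{5}$$

*The lower bound holds without A2.*

Together with $R(t)\le1$, this determines $R(t)$ within a factor $\sqrt{1+12/\pi}<2.2$. Without delays, $v_t=\sum_{k<t}\theta_k(1-\theta_k)$ and we recover (2). By [6], the constant $1/\sqrt\pi$ therefore cannot be lowered. No bound on the delays is needed, which leads to an exact convergence criterion.

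**Corollary 3** *Under A2, the following are equivalent.*

*(a) $v_t\to\infty$.*

*(b) $\|x(t)-T(x(t))\|\to0$ for every instance of A1.*

*(c) $x(t)$ converges to a fixed point for every instance of A1 with $C$ compact.*

*(d) $x(t)\to0$ when $T$ rotates the Euclidean unit disk by $90^\circ$ and $x(0)\ne0$.*

We next specialize to a constant weight and bounded delays, as in [1]. Define

$$V(t)=\frac{\theta(1-\theta)^{\tau_{\max}+1}}{1+\theta\tau_{\max}}\;t .$$

**Corollary 4** *Let $\theta_t=\theta\in(0,1)$. The maximum of $R(t)$ over all ordered delay sequences bounded by $\tau_{\max}$ lies between $(4+24V(t))^{-1/2}$ and $(\pi V(t)/2)^{-1/2}$.*

Thus a delay-independent weight still works without contraction, but its price is exponential in $\theta\tau_{\max}$. The choice $\theta=1/(\tau_{\max}+2)$ gives $R(t)=O(\sqrt{(1+\tau_{\max})/t})$. No weights achieve a better order. Indeed, a constant delay gives $\deg p_t\le\lceil t/(1+\tau_{\max})\rceil$, so Proposition 1 and (5) imply

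$$R(t)\ge\big(1+3\lceil t/(1+\tau_{\max})\rceil\big)^{-1/2}.\tag{6}$$

Corollary 4 also shows how fast ordered delays may grow under a fixed weight. Convergence is guaranteed if

$$\limsup_{t\to\infty}\frac{\tau(t)}{\ln t}<\frac1{\ln(1/(1-\theta))}.$$

This constant is sharp. For any larger $c$, take a sawtooth whose $j$th period has length $B_j=\lceil c\ln(j+1)\rceil$. Then $v_t\le\frac14+\sum_j(1-\theta)^{B_j}<\infty$.

We now drop A2. Let $\delta$ be the minimum of $\prod_{j=\sigma(k)}^{k}(1-\theta_j)$ over all $k<t$ with $\tau(k)>0$, with $\delta=1$ if there is no such $k$.

**Theorem 5** *Let the delays be arbitrary, and put $\Gamma=\sum_{k<t}\theta_k(1-\theta_k)$. If $\delta>0$, then*

$$\frac1{\sqrt{1+24\Gamma/\delta^2}}\le R(t)\le\frac9{\delta^3\sqrt\Gamma}.$$

*If $\theta_k=\theta\in(0,1)$ and $\tau(k)\le\tau_{\max}$ for all $k$, then also $R(t)\le9(1-\theta)^{-2\tau_{\max}}V(t)^{-1/2}$.*

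Whenever $\delta$ stays away from zero, the worst-case rate therefore has exactly its delay-free order. One example is $\theta_k=(k+2)^{-a}$ with $\tau(k)=O(k^a)$ and $0<a<1$.

When $\theta\tau_{\max}$ is large, Theorem 5 is exponentially weaker than Corollary 4. Some exponential loss is unavoidable, and linear maps do not reveal it.

**Proposition 6** *Let $\theta_t=1/2$, and let the delays be bounded by $\tau$ but in arbitrary order.*

*(a) If $T$ is affine, then $\|x(t)-T(x(t))\|\le D\sqrt{(2\tau+1)2^\tau/t}$.*

*(b) For every sufficiently large even $\tau$, there are such delays and a time $t\ge4^\tau/\tau^2$ with $R(t)\ge1/3$.*

## 4. RANDOMIZED INCREMENTAL ITERATIONS

In [1], each machine returns a step for one random component. We model this by

$$\begin{aligned}s(t)&=T\big(x(t-\tau(t))\big)+\xi(t),\\x(t+1)&=(1-\theta)x(t)+\theta s(t).\end{aligned}\tag{7}$$

Let $\mathcal F_t$ contain the history before $\xi(t)$ is drawn, including $\tau(t)$. The delays may thus depend on all earlier samples. We assume:

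- **A3)** $s(t)\in C$, $\mathbb E[\xi(t)\mid\mathcal F_t]=0$, and $\mathbb E\|\sum_ka_k\xi(k)\|^2\le\nu^2\sum_ka_k^2$ for all finite deterministic sequences $(a_k)$.

For example, let $T=\frac1M\sum_mT_m$ with $T_m:C\to C$, and let $s(t)$ use an index drawn uniformly and independently of $\mathcal F_t$. Then A3 holds with $\nu=D$ in Hilbert spaces, and with $\nu=O(D\sqrt{\ln(n+1)})$ for the maximum norm on $\mathbb R^n$ [14].

**Theorem 7** *Assume A1 and A3. Let $\tau(k)\le\tau_{\max}$ for all $k$, in any order, and let $0<\theta\le1/(2+2\tau_{\max})$. Then, for a universal constant $c$,*

$$\mathbb E\|x(t)-T(x(t))\|\le c\Big(\frac D{\sqrt{\theta t}}+\nu\theta\sqrt t\Big).$$

*For $\theta=\min\{1/(2+2\tau_{\max}),\,(D/(\nu t))^{2/3}\}$, the right-hand side is*

$$O\Big(D\sqrt{\frac{1+\tau_{\max}}t}+\frac{D^{2/3}\nu^{1/3}}{t^{1/6}}\Big).$$

The second term is the delay-free rate of Bravo and Cominetti [15], whose device of averaging the noise we use. The delay enters only through the first term, which is unavoidable by (6). As long as $2+2\tau_{\max}\le(\nu t/D)^{2/3}$, the delays affect neither the weight nor the order of the bound.

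## 5. CONCLUSIONS

We have extended the Baillon–Bruck bound, with its optimal constant, to the delayed iteration of [1]. For ordered delays, one computable variance determines both convergence and the worst-case rate. For arbitrary order, our bounds are tight up to constants when the weights are small relative to the delays.

One gap remains. For $\theta=1/2$ and unordered delays, the worst-case time to reach a small fixed residual lies between $2^{2\tau_{\max}}$ and $2^{5\tau_{\max}}$, up to polynomial factors. We have not found the exact exponent. Our lower bounds concern iteration (1), and other schemes such as Halpern's are faster without delays [7, 16]. As in [1], all coordinates of a query share one delay.

## 6. APPENDIX

The proofs rest on two lemmas about independent walks $X$ and $Y$ started at $t$. We reveal the walks by always moving the one at the higher node, and moving both when they are at the same node. A jump is *lone* if the other walk does not jump in the same move. Let

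$$S=1+(\text{jumps of }Y\text{ so far})-(\text{jumps of }X\text{ so far}).$$

This number changes only at lone jumps, and then by $\pm1$.

The nodes visited by both walks are called *common*, and they include $t$ and $0$. They cut the pair of walks into *segments*. Exchanging the walks shows that the increment $w$ of $S$ over a segment is symmetric, given the past. So $S$, observed at common nodes, is a martingale. Define

$$F(r)=\mathbb P(S\neq0\text{ at every common node}\ge r).$$

**Lemma 8** *Assume A1, and let $x(1),x(2),\dots$ be any points of $C$. Define $y(0)=x(0)$,*

$$y(k+1)=(1-\theta_k)y(k)+\theta_kT(x(\sigma(k))),$$

*and $u(k)=\|x(k)-y(k)\|$. Then*

$$\|x(t)-T(x(t))\|\le DF(0)+2u(t)+2\sum_{k<t}\theta_kF(k+1)\,u(\sigma(k)).\tag{8}$$

*In particular, $R(t)\le F(0)$.*

*Proof:* For a walk from $a$, let $W$ be the node at which its first jump lands, and put $Z=T(x(W))$. If it never jumps, put $Z=x(0)$. By induction, $y(a)=\mathbb EZ$.

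Say that two walks *meet* if they visit the same node after equally many jumps. Their *cost* is the sum of $u$ over the landing nodes of all their jumps before the first meeting, plus $D$ if they never meet. We claim that independent walks from $a$ and $b$ satisfy

$$\|y(a)-y(b)\|\le\mathbb E[\text{cost}].\tag{9}$$

We use induction on $a+b$. The case $a=b$ is trivial, so let $a>b$, and mark the variables of the second walk by primes. Let $E$ be the event that the first walk reaches $b$ without jumping. Given $E$, the variables $Z$ and $Z'$ have the same law. Hence

$$y(a)-y(b)=\mathbb E[(Z-Z')\mathbf 1_{E^c}].$$

On $E^c$, the first walk jumps from a node above $b$. If the second never jumps, then the walks never meet and $\|Z-Z'\|\le D$. Otherwise,

$$\|Z-Z'\|\le\|y(W)-y(W')\|+u(W)+u(W').$$

Since $W+W'<a+b$, the hypothesis and the Markov property give (9).

Now let $Z$ and $W$ belong to $X$. Then

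$$\|x(t)-T(x(t))\|\le u(t)+\mathbb E\|Z-T(x(t))\|.$$

If $X$ never jumps, the last norm is at most $D$, and $S$ never vanishes. Otherwise, it is at most $\|y(W)-y(t)\|+u(W)+u(t)$. Apply (9) to $Y$ and the part of $X$ after its first jump. These meet exactly at the common nodes with $S=0$.

A jump from $k+1$ is charged only if $S\ne0$ at all common nodes $\ge k+1$. That event does not depend on the moves from $k+1$. Each walk is therefore charged for such a jump with probability at most $\theta_kF(k+1)$, which proves (8). For iteration (1), we have $u=0$. ∎

We will use the following property. Whenever the walks are apart, there is an index $k$ such that

$$\text{the lower walk is at }\sigma(k)\text{ and the upper walk is at a node}\le k.\tag{10}$$

This holds when the walks separate at node $k+1$, and it persists while the upper walk stays above. If the upper walk jumps from $k'+1$ to below the other, then (10) holds with $k'$.

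**Lemma 9** *Let $\beta\in(0,1]$ and $\kappa\geq1$ satisfy, for all $k<t$,*

$$\prod_{j=\sigma(k)}^{k-1}(1-\theta_j)\ge\beta,\qquad(1-\theta_k)+\sum_{j=\sigma(k)}^{k-1}\theta_j(1-\theta_j)\le\kappa(1-\theta_k).$$

*Put $\Gamma(r)=\sum_{k=r}^{t-1}\theta_k(1-\theta_k)$. Then*

$$\frac{\beta\,\Gamma(0)}{2\kappa}\le v_t\le\frac{2\Gamma(0)}{\beta^2},\qquad F(r)\le\frac9{\beta^{5/2}}\sqrt{\frac\kappa{\Gamma(r)}}.\tag{11}$$

*Proof:* By (10), the upper walk steps all the way down to the lower one with probability at least $\beta$. So, given the past,

$$\text{each lone jump is the last of its segment with probability}\ge\beta.\tag{12}$$

*Counting segments.* Stop the walks at a common node $c$, by a rule that depends only on the past. Up to then, let $J$ be the number of lone jumps and $H$ the number of segments with $w\ne0$.

A move of one walk from $k+1$ increases $\Gamma$ at its position by at most $\kappa\theta_k(1-\theta_k)$ in expectation. The move is a lone jump with probability at least $\theta_k(1-\theta_k)$. Summing over the moves of both walks gives $2\,\mathbb E\Gamma(c)\le\kappa\,\mathbb EJ$.

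In each segment, at least half of the lone jumps leave $S$ different from its value at the start of the segment. If such a jump is the last one, then $w\neq0$. By (12), $\mathbb EH\ge\beta\,\mathbb EJ/2$, and so

$$\mathbb E\Gamma(c)\le(\kappa/\beta)\,\mathbb EH.\tag{13}$$

*The variance.* Take $c=0$. Martingale increments are orthogonal, so $2v_t=\mathbb E\sum w^2\ge\mathbb EH$, and (13) gives the lower bound.

A segment that starts at $k+1$ contains a lone jump with probability $2\theta_k(1-\theta_k)$. By (12), its number of lone jumps is then dominated by a geometric variable with second moment at most $2/\beta^2$. Summing over $k$ gives the upper bound.

*Overshoot.* Fix an integer $K\ge1$. Let $c$ be the first common node at which $S=0$ or $|S|\ge K$, and let $c=0$ if there is none. Write $S_*$ for the value of $S$ there.

Consider a segment that starts with $S=d>0$. Since $\mathbb Ew=0$,

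$$\mathbb E|d+w|-d=2\,\mathbb E\max\{0,-d-w\}.$$

Let $P$ be the probability that $S$ reaches $0$ during the segment. By (12), $\mathbb P(d+w=0)\ge\beta P$. Also by (12), the expected number of lone jumps after $S$ first reaches $0$ is at most $(1-\beta)/\beta$. Therefore

$$\mathbb E|d+w|-|d|\le\frac{2(1-\beta)}{\beta^2}\,\mathbb P(d+w=0).$$

The same holds for $d<0$. At most one segment up to $c$ ends at $0$, so summation gives

$$\mathbb E|S_*|\le1+2(1-\beta)/\beta^2\le A:=2/\beta^2 .$$

*The bound on $F$.* Let $\Phi(d)=d^2/(2K)$ for $|d|\le K$, and $\Phi(d)=|d|-K/2$ otherwise. This function is convex, and $0\le\Phi(d)\le|d|$. For integers $|d|<K$ and $w\ne0$, convexity gives

$$\frac{\Phi(d+w)+\Phi(d-w)}2-\Phi(d)\ge\frac{\Phi(d+1)+\Phi(d-1)}2-\Phi(d)=\frac1{2K}.$$

By the symmetry of the increments, $\mathbb EH\le2K\,\mathbb E\Phi(S_*)\le2KA$.

The event defining $F(r)$ implies $|S_*|\ge K$ or $c\le r$. Markov's inequality and (13) yield

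$$F(r)\le A\Big(\frac1K+\frac K{g^2}\Big),\qquad g=\sqrt{\frac{\beta\,\Gamma(r)}{2\kappa}}.$$

If $g\ge1$, then $K=\lceil g\rceil$ gives $F(r)\le3A/g$. For $g<1$, this bound is trivial. Since $6\sqrt2<9$, (11) follows. ∎

### 6.1. Proof of Theorem 2

Assume A2. In situation (10), a jump of the upper walk lands at $\sigma(k')$ for some $k'<k$, and $\sigma(k')\le\sigma(k)$. That walk therefore either joins the other or becomes the lower one. So the walks make their lone jumps alternately within each segment, and $w\in\{-1,0,1\}$.

We now use a reflection argument, in the spirit of Karlin and McGregor [17]. The final value of $S$ is $1+\Delta$, where $\Delta$ is the difference of two independent copies of $N_t$. If $S$ vanishes at a common node, its final value is conditionally symmetric. If it does not, its final value is positive, because $|w|\le1$. Hence

$$F(0)=\mathbb E\,\mathrm{sign}(1+\Delta)=\mathbb P(\Delta=0)+\mathbb P(\Delta=1),\tag{14}$$

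where the second equality uses the symmetry of $\Delta$.

By Proposition 1, the characteristic function of $\Delta$ is

$$|p_t(e^{i\omega})|^2=\prod_j\Big(1-4q_j(1-q_j)\sin^2\frac\omega2\Big)\le e^{-4v_t\sin^2(\omega/2)}.\tag{15}$$

Apply Fourier inversion, the bound $1+\cos\omega\le2\cos(\omega/2)$ on $[-\pi,\pi]$, and the substitution $z=\sin(\omega/2)$. This gives

$$F(0)=\frac1{2\pi}\int_{-\pi}^{\pi}|p_t(e^{i\omega})|^2(1+\cos\omega)\,d\omega\le\frac2\pi\int_{-\infty}^{\infty}e^{-4v_tz^2}dz=\frac1{\sqrt{\pi v_t}}.$$

Lemma 8 now gives the upper bound.

For the lower bound we use the standard shift example. Let $C$ be the set of probability vectors in $\ell^1$, so that $D=2$. Let $T$ be the right shift and $x(0)$ the point mass at $0$. Then $x(t)$ is the law of $N_t$. If $\eta$ is its largest entry, then $\|x(t)-T(x(t))\|_1\ge2\eta$.

Adding an independent uniform variable on $[0,1]$ to $N_t$ gives a density bounded by $\eta$, with variance $v_t+1/12$. Every density bounded by $\eta$ has variance at least $1/(12\eta^2)$. Hence $\eta\ge(1+12v_t)^{-1/2}$. ∎

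### 6.2. Proof of Corollary 3

Theorem 2 shows that (a) implies (b), and each of (b) and (c) implies (d). For the rotation, $\|x(t)\|=|p_t(i)|\,\|x(0)\|$. The product in (15) and the inequality $1-z\ge e^{-2z}$ on $[0,1/2]$ give $|p_t(i)|^2\ge e^{-4v_t}$. So (d) implies (a).

It remains to derive (c) from (a). Let $\sigma(b-1)\le a<b$, and start independent walks at $b$ and $a$. The first jump of the upper walk lands at or below $a$, and the jumps then alternate as in Section 6.1. At the first common node, the walk from $b$ therefore leads by zero or one jumps.

It follows that $N_b$ is stochastically at most $1+N_a$. The argument for (14) also shows that the walks fail to meet with probability $\mathbb E\,\mathrm{sign}(N_b-N_a')$, where $N_a'$ is an independent copy of $N_a$. By (9) and Section 6.1,

$$\|x(a)-x(b)\|\le D\,\mathbb E\,\mathrm{sign}(1+N_a-N_a')\le D/\sqrt{\pi v_a}.\tag{16}$$

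Under (a) we have $\sigma(t)\to\infty$, since otherwise $N_t$ would be bounded. By compactness, a subsequence $x(t_j)$ converges to some $x^*$, which is a fixed point by (b). By (16), the largest distance from $x^*$ to an iterate $x(a)$ with $\sigma(t_j-1)\le a\le t_j$ tends to zero. Later iterations read nothing before this window. By nonexpansiveness, all later iterates stay within that distance of $x^*$. ∎

### 6.3. Proofs of Corollary 4 and Theorem 5

For a constant weight and bounded delays, Lemma 9 applies with $\beta=(1-\theta)^{\tau_{\max}}$ and $\kappa=1+\theta\tau_{\max}$. With Lemma 8, it gives the last claim of Theorem 5.

It also gives $v_t\ge V(t)/2$. For the sawtooth with $B=\tau_{\max}+1$, we have

$$\frac{1-(1-\theta)^B}B\le\min\Big\{\theta,\frac1B\Big\}\le\frac{2\theta}{1+\theta\tau_{\max}},$$

so (4) gives $v_t\le2V(t)+1/4$. Corollary 4 now follows from (5).

For general weights and $\tau(k)>0$,

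$$(1-\theta_k)+\sum_{j=\sigma(k)}^{k-1}\theta_j(1-\theta_j)\le\prod_{j=\sigma(k)}^{k-1}\frac1{1-\theta_j}\le\frac{1-\theta_k}\delta .$$

Thus Lemma 9 applies with $\beta=\delta$ and $\kappa=1/\delta$. Lemma 8 and the lower bound in (5) complete the proof of Theorem 5. ∎

### 6.4. Proof of Proposition 6

(a) For affine $T$, the residual is at most $D$ times the total variation distance between $N_t$ and $N_t+1$. We bound this distance by extracting fair coins, as in the Mineka coupling [18].

Split the walk into trials. A trial from node $k+1$ ends at its first jump or after $\tau(k)+1$ steps, whichever comes first. It descends by at most $2\tau+1$, so there are at least $n=\lceil t/(2\tau+1)\rceil$ trials.

Two outcomes of a trial are an immediate jump and $\tau(k)+1$ steps. Both end at $\sigma(k)$, both have probability at least $2^{-\tau-1}$, and their jump counts differ by one. We can therefore generate each trial so that, with probability $2^{-\tau}$, a fair coin chooses between these two outcomes.

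The number $G$ of such coins in the first $n$ trials is binomial with parameters $n$ and $2^{-\tau}$. Given everything except these coins, $N_t$ is a constant plus a $\mathrm{Bin}(G,1/2)$ variable. Its distance from its unit shift equals its largest atom, which is at most $(G+1)^{-1/2}$. Finally,

$$\mathbb E(G+1)^{-1/2}\le\big(\mathbb E(G+1)^{-1}\big)^{1/2}\le(2^\tau/n)^{1/2}.$$

(b) Write $\tau=2P$, $n=\lfloor2^P/P\rfloor$ and $\ell=\lfloor2^{4P}/P^3\rfloor$. Limits refer to $P\to\infty$. The delay sequence has three phases.

1. Run $\ell$ sawtooth periods of length $2P+1$, ending at a node $a_0=b_0$.
2. For $j=1,\dots,n$, run $P$ iterations that read $b_{j-1}$, ending at node $b_j$. Then run $P$ iterations that read $a_{j-1}$ and one undelayed iteration, ending at node $a_j$.
3. Run $P-1$ iterations that read $a_n$ and one that reads $b_n$, ending at node $t$.

All delays are at most $2P$, and $t\ge4^\tau/\tau^2$ for large $P$. Moreover, $v_{a_0}\le\ell\,2^{-2P}=o(n^2)$.

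A walk steps through a whole block of $P$ iterations with probability $2^{-P}$. So, except with probability at most $n2^{-P}\to0$, the walk from $b_n$ makes $n$ jumps in phase 2. With the same exception, the walk from $a_n$ makes $n+\mathrm{Bin}(n,1/2)$ jumps there. For $h=m_{a_0}+5n/4$, Chebyshev's inequality gives

$$\mathbb P(N_{a_n}>h)\to1,\qquad\mathbb P(N_{b_n}>h-1)\to0,\qquad\mathbb P(N_t>h)\to\tfrac12.\tag{17}$$

Let $\mu_k\in\ell^1$ be the law of $N_k$, and put

$$\varphi(\mu)=\min\{\|\mu-\mu_{a_n}\|_1,\ \|\mu-\mu_{b_n}\|_1\}.$$

Let $C$ consist of the pairs $(\mu,r)$ with $\mu$ a probability vector and $r\in[0,2]$. With the norm $\max\{\|\mu\|_1,|r|\}$, we have $D=2$, and the map

$$T(\mu,r)=(\text{right shift of }\mu,\ \varphi(\mu))$$

is nonexpansive. Starting from $(\mu_0,0)$, the first component of $x(k)$ is $\mu_k$. Each iteration of phase 3 halves the second component, so it ends at no more than $2^{1-P}$. On the other hand, (17) gives $\varphi(\mu_t)\ge1-o(1)$. Hence $R(t)\ge1/2-o(1)$. ∎

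### 6.5. Proof of Theorem 7

We may assume $\theta t\ge1$, since the residual is at most $D$. Apply Lemma 8 to each realization of (7). Then

$$U(k):=x(k)-y(k)=\sum_{j<k}\theta(1-\theta)^{k-1-j}\xi(j),$$

and A3 gives $\mathbb E\|U(k)\|^2\le\nu^2\theta$.

For $r\le k$, we have $\mathbb E[U(k)\mid\mathcal F_r]=(1-\theta)^{k-r}U(r)$. The condition on $\theta$ implies $(1-\theta)^{\tau_{\max}+1}\ge1/2$. Doob's inequality therefore gives

$$\mathbb E\,u(\sigma(k))\le2\,\mathbb E\max_{r\le k}\big\|\mathbb E[U(k)\mid\mathcal F_r]\big\|\le4\nu\sqrt\theta .$$

Lemma 9 applies to every realized delay sequence with $\beta=1/2$ and $\kappa=3/2$. It gives the deterministic bound $F(r)\le c_1/\sqrt{\theta(t-r)}$ for $r<t$, where $c_1$ is universal. Inserting this bound and $F(t)\le1$ into (8), and then taking expectations, we obtain

$$\mathbb E\|x(t)-T(x(t))\|\le\frac{c_1D}{\sqrt{\theta t}}+2\nu\sqrt\theta+8\nu\sqrt\theta\,\big(\theta+2c_1\sqrt{\theta t}\big).$$

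Since $\theta t\ge1$, the last two terms are $O(\nu\theta\sqrt t)$. Substituting the stated weight gives the second claim. ∎
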